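\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Poly}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The Price of Stability in Deep Learning for Every Distribution and Every Threat Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Stability for Every Distribution and Every Threat Model}
\institute{}
\maketitle

\begin{abstract}
We ask how large a model must be in order to fit its training data stably, with no assumption on the data distribution, the admissible perturbations, or the magnitude and precision of the weights. We show that the cost per data point is a covering entropy of the distribution. The lower and upper bounds match up to logarithmic factors and constant changes in the radius, sample size and tolerance. No such result holds for general classes of bounded VC dimension. The proof rests on a structure theorem. For every distribution, the ReLU networks with $W$ real parameters and $L$ layers fall into $(W/\varepsilon)^{O(WL)}$ groups, and all networks in a group agree exactly outside one common set of probability $\varepsilon$. This follows from a new cutting lemma for algebraic hypersurfaces whose constant is linear in the dimension.
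\end{abstract}

\section*{Notation}

$(x,y)$ is the Euclidean inner product and $\|x\|$ is the Euclidean norm; $\sgn$ is the sign function with values in $\{-1,0,1\}$; $\log$ is the natural logarithm; $\Poly_{W,\Delta}$ is the space of real polynomials in $W$ variables of degree at most $\Delta$; $\KL(\cdot\|\cdot)$ is the relative entropy and $I(\cdot\,;\cdot)$ is the mutual information; $C$ and $c$ are positive absolute constants which may change from line to line.

\section{Introduction}

Accurate neural networks can often be made to change their decisions by small changes of the input \cite{szegedy}. Adversarial training and formal verification respond by requiring the network to be constant around each point of the available data. It is therefore important to know when this requirement can be met, and what follows when it is.

Bastounis et al.\ \cite{bastounis} examined these questions in the distribution-agnostic setting. They constructed distributions on which a perfectly accurate network is unstable at nearly half of the data, although its architecture also contains a stable solution. Their examples leave open what happens for a \emph{given} distribution, and which property of that distribution decides the outcome.

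Concentration of measure gives a partial answer. It makes a fixed classifier unstable at fresh data points \cite{shafahi,mahloujifar}. At the training points the argument fails, because the network is chosen after these points are seen. The law of robustness, conjectured for two-layer networks in \cite{bln} and proved for polynomially bounded weights by Bubeck and Sellke \cite{bs}, deals with this by reducing the architecture to a finite list of functions. It bounds the Lipschitz constant from below for isoperimetric data. Later work weakens the distributional assumption \cite{wu,peter} or, for two layers, removes the bound on the weights \cite{shmalo}. A large Lipschitz constant, however, need not change any decision. Von Berg et al.\ \cite{vonberg} study the distance to the decision boundary itself, but their result for this distance is restricted to finite classes. The obstacle is the one exhibited in \cite{bastounis}: arbitrarily close weights can define a stable and an unstable classifier, so the weights cannot be rounded.

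Here we show that a reduction to a finite list is nevertheless possible, for every distribution and with the optimal length up to a constant in the exponent. Our main result, Theorem~\ref{thm:main}, states this reduction and draws two conclusions from it. First, whenever the data concentrate with respect to the admissible perturbations, every network below an explicit size fails to be both correct and stable at nearly half of a balanced training set. Second, for an arbitrary distribution, concentrated or not, the size needed for stable memorisation is governed by one geometric quantity. This is the logarithm of the number of sets of small probability needed to contain the perturbation sets of most inputs.

The reduction requires a partition of the parameter space into pieces which few algebraic hypersurfaces cross. Such partitions are classical in fixed dimension. Here the dimension is the number of weights, and the dependence on it is the main difficulty. Theorem~\ref{thm:cut} provides the required partition.

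Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:main} states the results, interprets them and compares them with earlier work. Section~\ref{sec:conclusion} concludes, and the proofs are in the Appendix.

\section{Preliminaries, assumptions, and problem settings}\label{sec:prelim}

Inputs belong to a measurable space $\X$. The training inputs $x^1,\dots,x^M$, $M\geq2$, are drawn independently from a distribution $\mu$ on $\X$. They carry labels $\ell^1,\dots,\ell^M\in\{-1,1\}$.

We describe architectures in the manner of Goldberg and Jerrum \cite{gj}. A family of classifiers $h_\theta:\X\to\{-1,1\}$, $\theta\in\Real^W$, is an \emph{algebraic architecture of type $(W,R,S,\Delta)$}, where all four numbers are positive integers, if $h_\theta(x)$ can be evaluated in $R$ rounds as follows. In each round, $S$ polynomials in $\Poly_{W,\Delta}$ are chosen as a measurable function of $x$ and of the signs recorded so far, and their signs at $\theta$ are recorded. The output is a measurable function of $x$ and of all recorded signs. The \emph{capacity} of the architecture is
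\begin{equation}\label{eq:capacity}
\Lambda(\varepsilon)=2WR\,\log\frac{C_0WRS\Delta}{\varepsilon},\qquad \varepsilon\in(0,1),
\end{equation}
where $C_0$ is the absolute constant in Theorem~\ref{thm:cut}.

Consider a feed-forward network with $W$ weights and biases, $L$ layers and a thresholded output. Suppose its activations are piecewise polynomial, possibly discontinuous, with at most $b$ pieces of degree at most $d$. Round $l$ compares the pre-activations of layer $l$ with the breakpoints. Given $x$ and the earlier comparisons, these pre-activations are polynomials in $\theta$ of degree at most $1+d+\dots+d^{l-1}$. Hence $R=L$ and $S\leq bW$. For ReLU, leaky ReLU and threshold networks $\Delta=L$, and so
\begin{equation}\label{eq:relu}
\Lambda(\varepsilon)\leq CWL\log(2W/\varepsilon).
\end{equation}
Skip connections, weight sharing, max-pooling and hard attention fit the definition in the same way. So does any fixed feature extractor, at no cost in capacity.

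A \emph{threat model} assigns to each $x\in\X$ a set $\U(x)\subset\X$ of perturbed inputs, with $x\in\U(x)$. We write
\[
B^\circ=\{x\in\X \ | \ \U(x)\subset B\}
\]
and require only that $B^\circ$ be measurable whenever $B$ is. This holds for open balls of radius $r$ in any metric, with the Borel $\sigma$-algebra, and for every threat model on a countable discrete space. A classifier \emph{stably fits} $(x,\ell)$ if it equals $\ell$ on all of $\U(x)$. The threat model is \emph{symmetric} if $z\in\U(x)$ implies $x\in\U(z)$. We put $\U^2(x)=\bigcup_{z\in\U(x)}\U(z)$. For balls, passing to $\U^2$ at most doubles the radius.

Finally, we introduce two quantities which depend only on the distribution and the threat model. The first is the \emph{concentration function}
\begin{equation}\label{eq:alpha}
\alpha(\delta)=\sup\{\mu(B^\circ) \ | \ \mu(B)\leq1-\delta\}.
\end{equation}
The second is the \emph{covering entropy} $H(\U,\rho,\eta)\in[0,\infty]$, for $\rho>0$ and $\eta\in(0,1)$. It is the logarithm of the least number of measurable sets $B_1,B_2,\dots$ such that
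\begin{equation}\label{eq:entropy}
\mu(B_j)\leq\rho \ \text{ for all } j,\qquad \mu\Big(\bigcup_j B_j^\circ\Big)\geq1-\eta.
\end{equation}

\section{Main results}\label{sec:main}

\begin{thm}[Finite resolution, inevitability of instability, and the price of stability]\label{thm:main}
Let $\mu$ be any distribution, let $\U$ be any threat model, and let $\{h_\theta\}$ be an algebraic architecture with capacity $\Lambda$.
\begin{itemize}
\item[(i)] For every $\varepsilon\in(0,1)$ there are a partition $\Real^W=P_1\cup\dots\cup P_K$ with $K\leq e^{\Lambda(\varepsilon)}$, and measurable sets $X_1,\dots,X_K\subset\X$ with $\mu(X_j)\leq\varepsilon$, such that
\[
h_\theta(x)=h_{\theta'}(x)\quad\text{for all } \theta,\theta'\in P_j \text{ and all } x\notin X_j.
\]

\item[(ii)] Let $\delta\in(0,1/2)$ and $k\in\{1,\dots,M\}$. Outside an event of probability at most
\begin{equation}\label{eq:failure}
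2\binom{M}{k}\,e^{\Lambda(\delta)}\,\alpha(\delta)^k,
\end{equation}
the following holds for all $\theta\in\Real^W$ and $\ell\in\{-1,1\}$. If $h_\theta$ stably fits $(x^i,\ell)$ for at least $k$ indices $i$, then $\mu\{h_\theta\neq\ell\}<2\delta$.

In particular, for $\delta=1/4$, no network stably fits $k$ points of each label, however the labels are assigned.

\item[(iii)] The covering entropy governs stable memorisation in both directions.
\begin{itemize}
\item[a)] Let $\eta\in(0,1/11)$, and let the labels be independent fair signs, independent of the inputs. Suppose that the largest fraction of the sample which a network $h_\theta$ stably fits has (outer) expectation at least $1-\eta$. Then
\begin{equation}\label{eq:lower}
M+\Lambda(1/M)\ \geq\ \frac{c\,\eta}{\log M}\; M\, H\Big(\U,\frac{42}{\eta M},11\eta\Big).
\end{equation}
\item[b)] Let $\U$ be symmetric and let $H=H(\U^2,\rho,\eta)$ be finite. Then there is an algebraic architecture of type $(W,1,W,1)$ with
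\begin{equation}\label{eq:upper}
W\leq 2M(H+1)
\end{equation}
which stably fits every labelling of the sample, apart from a set of points of expected size at most $(\eta+M\rho)M$.
\end{itemize}

\item[(iv)] Capacity cannot be replaced by VC dimension. For every $M$ and every prime $p>3$ there are a distribution and a threat model with $\alpha(\delta)\leq4/(p\delta)$, and a class of classifiers of VC dimension at most $CM\log M$, such that with probability at least $1-M^2/p$ the class stably fits every labelling of the sample.
\end{itemize}
\end{thm}

Statement (i) is derived from the following geometric result.

\begin{thm}[Cuttings in high dimension]\label{thm:cut}
There is an absolute constant $C_0$ with the following property. Let $\lambda$ be a Borel probability measure on $\Poly_{W,\Delta}$ and let $\varepsilon\in(0,1)$. Then there are a partition $\Real^W=Q_1\cup\dots\cup Q_K$ with
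\[
K\leq (C_0W\Delta/\varepsilon)^{2W},
\]
and Borel sets $Y_1,\dots,Y_K\subset\Poly_{W,\Delta}$ with $\lambda(Y_j)\leq\varepsilon$, such that $\sgn f$ is constant on $Q_j$ for every $f\notin Y_j$.
\end{thm}

Both theorems are proved in the Appendix.

\subsection{Interpretation of results}

A standard covering argument groups networks so that any two in a group rarely disagree. The set on which they disagree then moves with the weights, and it can be placed exactly around the training points. In statement (i), one exceptional set serves the whole group.

The number of groups is optimal up to a constant in the exponent. If $\mu$ is uniform on a shattered set of size $V$ and $\varepsilon=1/4$, then a group realises at most $2^{V/4}$ labellings, so $K\geq2^{3V/4}$. For $C\leq L\leq W/C$ there are ReLU architectures with $V\geq cWL\log(W/L)$ \cite{bhlm}. This matches \eqref{eq:relu} when, for example, $L\leq W^{0.99}$.

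To illustrate statement (ii), let $\U(x)$ be the open ball of radius $r$ in a metric space. Suppose that every bounded $1$-Lipschitz function $F$ satisfies
\begin{equation}\label{eq:iso}
\mu\{|F-\E F|\geq t\}\leq2e^{-t^2/(2\sigma^2)},\qquad t>0.
\end{equation}
This is the isoperimetry condition of \cite{bs}. It holds with $\sigma=C/\sqrt n$ for the uniform distribution on the unit sphere in $\Real^n$. It holds with $\sigma=\sqrt n/2$ for $n$ independent pixels or tokens in the Hamming metric. Applying \eqref{eq:iso} to $F=\min\{\mathrm{dist}(\cdot,\X\setminus B),r\}$ shows that at least one of $\X\setminus B$ and $B^\circ$ has measure at most $2e^{-r^2/(8\sigma^2)}$. Hence
\begin{equation}\label{eq:alphaiso}
\alpha(\delta)\leq2e^{-r^2/(8\sigma^2)}\quad\text{whenever}\quad\delta>2e^{-r^2/(8\sigma^2)}.
\end{equation}
Take $q\in(0,1/2)$, $k=\lceil qM\rceil$ and $\delta=1/4$. With probability at least $1-e^{-M}$, \emph{every} ReLU network which is accurate on a balanced sample is unstable at $(1/2-q)M$ or more of its own training points, at radius
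\begin{equation}\label{eq:radius}
r=\frac{C\sigma}{\sqrt q}\sqrt{1+\frac{WL\log (2W)}{M}}.
\end{equation}
On the sphere, a constant radius thus needs $WL\log W$ of order $Mn$. Conversely, if $M\leq e^{cn}$ then with high probability all $|(x^i,x^j)|\leq1/4$ for $i\neq j$. The network $\sum_i\ell^i\max\{(x,x^i)-1/2,0\}$ then attains radius $1/4$ with $O(Mn)$ weights.

Statement (ii) can also be read as a way of verifying accuracy. Let $\mu$ be the distribution of one class, and suppose that a ReLU network has been certified as correct and stable at $M$ training points of this class. Suppose that \eqref{eq:iso} holds, that $r\geq C\sigma\sqrt{\log(1/\delta)}$, and that
\[
M\geq C\,\frac{\sigma^2}{r^2}\,WL\log(2W/\delta).
\]
By \eqref{eq:failure} with $k=M$, the error of the network on that class is below $2\delta$ with high probability. On the sphere with constant $r$, the sample size is smaller than the VC bound by a factor of order $n$ for constant $\delta$. Polynomially many points certify an error which is exponentially small in $n$. This is a guarantee of future accuracy. It is not a guarantee of future stability, whose failure is the subject of statement (iii) of the theorem in \cite{bastounis}.

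Statement (iii) needs no concentration. With $\rho=\eta/M$ in part b), it says that each stably memorised point costs about $H$ units of capacity. The entropy adapts to the data:
\begin{itemize}
\item For concentrated data it is large, since $H\geq\log((1-\eta)/\alpha(1/2))$ when $\rho\leq1/2$.
\item For low-dimensional data it is small. If balls of radius $2r$ have probability at most $\rho$, then $H$ is at most the metric entropy of the support at scale $r$.
\item If the data consist of clusters of probability at most $\rho$ which no perturbation connects, then $H\leq\log(1+2/\rho)$, and stability is almost free.
\end{itemize}

In the example of statement (iv), statement (ii) forces any algebraic architecture with the same property to have $\Lambda(1/4)\geq cM\log p$ once $p$ is large. The VC dimension of the class does not depend on $p$. Thus Theorem~\ref{thm:main} cannot be deduced from a bound on the VC dimension of neural networks.

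\subsection{Discussion}

\subsubsection{Regularisation, precision and adversarial training}

The lower bounds concern all real parameter vectors at once. They therefore apply to every loss function, regulariser and training procedure, including exact adversarial training.

They also show that unbounded precision is of little use for stability. Suppose that a ReLU architecture stably memorises $M$ points at radius $r$, with a small fixed tolerance $\eta$. Combining the two parts of statement (iii), a number of \emph{bits} of order $M+WL$, up to logarithms, suffices to stably memorise $c\eta^2M$ points at radius $r/2$ with tolerance $22\eta$.

\subsubsection{Laws of robustness}

A function with Lipschitz constant $1/r$ which interpolates labels $\pm1$ is stable at radius $r$. So \eqref{eq:radius} gives the interpolation form of the law of \cite{bs} for ReLU networks of any depth, under the same condition \eqref{eq:iso} and with no bound on the weights. Some restriction on the activation is needed for this, by a counterexample in \cite{bs}.

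Statement (ii) gives a law for distances to the decision boundary in infinite classes. For such classes \cite{vonberg} requires bounded parameters and a margin in the output. In worst-case robust memorisation, the arguments of \cite{li,kim} give a capacity of order $Mn$ only when the radius is nearly maximal. Formula \eqref{eq:radius} gives this order at every constant radius. We are not aware of an earlier law of robustness with a converse for arbitrary distributions. The doubling of the radius in the converse is the device used by Tram\`er \cite{tramer} to relate detection and classification.

\subsubsection{Brackets and cuttings}

Statement (i) bounds the bracketing numbers of the architecture uniformly over all distributions. Braverman, Kol, Moran and Saxena \cite{bkms} proved such a bound for halfspaces, and observed that bounded VC dimension does not suffice for one. The extensions in \cite{hrs,dgm} treat Boolean combinations and polynomial thresholds by linearisation. In the setting of Theorem~\ref{thm:cut}, linearisation puts $\binom{W+\Delta}{\Delta}$ in the exponent in place of $W$.

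Cuttings for hyperplanes go back to \cite{cf}. For hypersurfaces they are obtained from vertical decompositions \cite{cegs} or from polynomial partitioning \cite{gk,guth}. The latter gives $(C_W\Delta/\varepsilon)^W$ pieces. Its standard proof makes $C_W$ at least exponential in $W$, which would lead to a capacity at least quadratic in the number of weights. Our proof gives $(CD\log^3D)^W$ pieces with $D=\lceil16W\Delta/\varepsilon\rceil$.

The idea is to lift the parameters by all monomials of degree at most $D$ and to put the lifted points in radial isotropic position \cite{barthe,forster}. This position has been used for point location among hyperplanes \cite{hklm}. After the lift, a hypersurface of degree $\Delta$ spans at most a fraction $W\Delta/D$ of the dimensions, so it is far from most points. Random hyperplanes then split the lifted space into few pieces of small diameter.

Theorem~\ref{thm:cut} also has a Ramsey-type consequence. Given finitely many points and polynomials, there are a fraction $(2C_0W\Delta)^{-2W}$ of the points and one sixth of the polynomials on which all signs are equal. In the theorem of Alon et al.\ \cite{apprs} the exponent is the dimension of the linearisation.

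\section{Conclusion}\label{sec:conclusion}

For every data distribution, a deep piecewise polynomial network with arbitrary real weights can be described by finitely many bits, without error, outside a specified set of small probability. Consequently the size needed to memorise data stably is governed by a covering entropy of the distribution. When the data concentrate, instability is inevitable for all networks below that size, and verified stability on a class certifies accuracy on it.

The results have limits. The partitions are shown to exist, and we give no efficient way to compute them. The architecture in statement (iii), part b), is a look-up scheme adapted to the distribution. It need not be a standard network of the same size, and it loses a factor of two in the radius. Finally, deep networks with exact logistic or softmax units are not algebraic. Treating them in this way would need an analogue of Theorem~\ref{thm:cut} for Pfaffian functions, which we leave open.

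\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:cut}}

We use three classical facts.
\begin{itemize}
\item[(W)] Given $m\geq W$ polynomials in $\Poly_{W,D}$, the set on which none of them vanishes has at most $(8eDm/W)^W$ connected components \cite{warren}. Replacing each polynomial $p$ by $p\pm\tau$, with $\tau$ small, shows that the polynomials have at most $(16eDm/W)^W$ sign vectors in $\{-1,0,1\}^m$.
\item[(N)] Consider a countable family of events of VC dimension at most $V\geq1$, each of probability at least $\kappa$. With probability at least $1/2$, a sample of $\lceil C(V/\kappa)\log(2/\kappa)\rceil$ independent points meets all of them \cite{behw}.
\item[(S)] Say that a semialgebraic set has bounded complexity if the number of variables, and the number and degrees of the polynomials describing it, are bounded. The connected components and the projections of such a set are semialgebraic of bounded complexity \cite{bpr}. The size of these bounds will not matter.
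\end{itemize}
We also use that $2^t\leq(at/w)^w$ with $a\geq2$ implies $t\leq Cw\log a$.

Put $D=\lceil16W\Delta/\varepsilon\rceil$ and $N=\binom{D+W}{W}$. Let $\varphi(\theta)\in\Real^N$ be the vector of all monomials of degree at most $D$. A finite set $\Theta\subset\Real^W$ is \emph{generic} if any $N$ or fewer of the vectors $\varphi(\theta)$, $\theta\in\Theta$, are linearly independent. Every finite set can be made generic by an arbitrarily small perturbation, since each point in turn only has to avoid finitely many proper algebraic subsets.

The proof has four parts. The first constructs the isotropic position. The second finds one large piece which is rarely cut. The third covers a generic finite set by such pieces, and the fourth passes to all of $\Real^W$.

\medskip
{\it Part 1.} The following is a weighted form of Forster's theorem \cite{forster}, with the proof of Barthe \cite{barthe}. Let $v_1,\dots,v_k\in\Real^N$ be such that any $N$ of them are independent, and let $\nu_1,\dots,\nu_k\in(0,1/N)$ sum to one. Then there is an invertible matrix $A$ with
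\begin{equation}\label{eq:isotropic}
\sum_i\nu_i\frac{(Av_i)(Av_i)^T}{\|Av_i\|^2}=\frac1N\,\mathrm{Id}.
\end{equation}

To see this, let $G(t)=\sum_ie^{t_i}v_iv_i^T$ and $F(t)=\log\det G(t)-N\sum_i\nu_it_i$. The function $F$ is unchanged when a constant is added to all $t_i$. By the Cauchy--Binet formula,
\[
F(t)\geq\max_{|I|=N}\sum_{i\in I}t_i-N\sum_i\nu_it_i-\mathrm{const}.
\]
The vector $(N\nu_i)_i$ lies in the relative interior of the polytope $\{a\in[0,1]^k \ | \ \sum_ia_i=N\}$, whose vertices are the indicators of the $N$-element sets. So $F(t)\to\infty$ as $\|t\|\to\infty$ in the hyperplane $\sum_it_i=0$, and $F$ attains its minimum. At the minimum, $e^{t_i}v_i^TG^{-1}v_i=N\nu_i$ for all $i$. Then $A=G^{-1/2}$ satisfies \eqref{eq:isotropic}.

\medskip
{\it Part 2.} Fix a generic set $\Theta$ and a Borel probability measure $\lambda'$ on $\Poly_{W,\Delta}$. Let $m=\lceil C_1W\log D\rceil\geq W$, where $C_1$ is a sufficiently large absolute constant, and let $K_0=2(8eDm/W)^W$.

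A \emph{cell} is either a single point of $\Theta$, or a connected component of a set $\{p_1\cdots p_m\neq0\}$, where $p_1,\dots,p_m\in\Poly_{W,D}$ have no zeros in $\Theta$. A polynomial \emph{cuts} a cell if it takes both a positive and a negative value there. A cell is \emph{good} if the polynomials which cut it have $\lambda'$-measure at most $8W\Delta/D$. We claim that
\begin{equation}\label{eq:onecell}
\text{every probability measure $\nu$ on $\Theta$ gives mass at least $1/K_0$ to a good cell.}
\end{equation}

A single point is never cut, and $N\leq(D+1)^W\leq K_0$. We may therefore assume that all atoms of $\nu$ are smaller than $1/N$. Apply Part 1 to the vectors $\varphi(\theta)$ with $\nu(\theta)>0$, and define
\[
\psi(\theta)=\frac{A\varphi(\theta)}{\|A\varphi(\theta)\|}\qquad\text{for all }\theta\in\Real^W.
\]
The map which sends $a\in\Real^N$ to the polynomial $(a,A\varphi(\cdot))$ is a linear bijection onto $\Poly_{W,D}$.

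Let $f\in\Poly_{W,\Delta}$ be non-zero. Let $\Pi_f$ be the orthogonal projection onto the span of $\{\psi(\theta) \ | \ f(\theta)=0\}$. The multiples $fg$, $g\in\Poly_{W,D-\Delta}$, form a space of dimension $\binom{D-\Delta+W}{W}$, and the corresponding vectors $a$ are orthogonal to this span. Hence \eqref{eq:isotropic} gives
\begin{equation}\label{eq:far}
\int\|\Pi_f\psi(\theta)\|^2\,d\nu(\theta)=\frac{\operatorname{rank}\Pi_f}{N}\leq1-\prod_{j=1}^W\frac{D-\Delta+j}{D+j}\leq\frac{W\Delta}{D}.
\end{equation}

Next we split $\Real^W$ into pieces on which $\psi$ varies little. For each pair of rational points $\theta,\theta'$ with $(\psi(\theta),\psi(\theta'))<1/2$, consider the set
\[
\{a\in\Real^N \ | \ (a,A\varphi(\theta))\,(a,A\varphi(\theta'))<0\}.
\]
Its standard Gaussian measure is the angle between $\psi(\theta)$ and $\psi(\theta')$ divided by $\pi$, which exceeds $1/3$. Whether it contains a given $a$ is decided by the sign of a polynomial of degree at most $2D$ in the $2W$ variables $(\theta,\theta')$. By (W), these sets form a family of VC dimension at most $CW\log D$. By (N), there are vectors $a_1,\dots,a_m$ which meet all of them and for which none of the polynomials $p_k=(a_k,A\varphi(\cdot))$ vanishes at a point of $\Theta$. The last condition holds almost surely.

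By (W), the set $\{p_1\cdots p_m\neq0\}$ has at most $K_0/2$ components. They are cells and they cover $\Theta$. Any two points $\theta,\theta'$ of one component satisfy
\begin{equation}\label{eq:diameter}
(\psi(\theta),\psi(\theta'))\geq1/2.
\end{equation}
For rational points this holds by the choice of the $a_k$. It extends to all points because the components are open and $\psi$ is continuous.

Suppose that $f$ cuts a component $Q$. Since $Q$ is connected, $f$ has a zero $\theta'\in Q$. By \eqref{eq:diameter}, $\|\Pi_f\psi(\theta)\|\geq1/2$ for all $\theta\in Q$. So by \eqref{eq:far} the components cut by $f$ have total $\nu$-mass at most $4W\Delta/D$. Integrating over $f$,
\[
\sum_Q\nu(Q)\,\lambda'\{f \ | \ f\text{ cuts }Q\}\leq4W\Delta/D.
\]
The good components therefore carry at least half of the mass. One of them has mass at least $1/K_0$, which proves \eqref{eq:onecell}.

\medskip
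{\it Part 3.} We pass from \eqref{eq:onecell} to a cover by rounding a fractional cover, as in \cite{bg}. Choose one good cell for each possible intersection of a good cell with $\Theta$, and call this finite collection $\mathcal G$. By \eqref{eq:onecell} and the minimax theorem, there is a probability measure on $\mathcal G$ under which each of the events
\[
\{Q\in\mathcal G \ | \ \theta\in Q\},\qquad\theta\in\Theta,
\]
has probability at least $1/K_0$.

We bound the VC dimension of these events. Any $t$ cells involve at most $mt$ polynomials, none of which has a zero in $\Theta$. Two points in the same component of the set where none of these polynomials vanishes lie in the same cells, apart from the single-point cells. So the points of $\Theta$ have at most $(8eDmt/W)^W+t$ membership patterns. Since $m\leq CD^2$, the VC dimension is at most $CW\log D$.

By (N), the set $\Theta$ is covered by at most
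\[
CK_0W\log D\,\log(2K_0)\leq(CD\log^3D)^W\leq(C_0W\Delta/\varepsilon)^{2W}
\]
good cells. Let $K$ be the integer part of the middle expression. It depends neither on $\Theta$ nor on $\lambda'$.

\medskip
{\it Part 4.} Consider pairs $\iota=(\Theta,\tau)$, where $\Theta\subset\Real^W$ is finite and non-empty and $\tau\in(0,1)$. They form a directed set, with $\Theta$ increasing and $\tau$ decreasing. Fix an ultrafilter containing all its tails. Limits in $\iota$, and the phrase ``for most $\iota$'', refer to this ultrafilter.

For each $\iota$, move every $\theta\in\Theta$ to a point $\theta^\iota$ with $\|\theta^\iota-\theta\|\leq\tau^2$, so that the new points form a generic set. Apply Part 3 to this set, taking for $\lambda'$ the law of $f\pm\tau$ with $f\sim\lambda$ and a fair sign. This gives good cells $Q_1^\iota,\dots,Q_K^\iota$, repeated if necessary, which cover the points $\theta^\iota$. The sets
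\[
Y_j^\iota=\{f\in\Poly_{W,\Delta} \ | \ f+\tau\text{ or }f-\tau\text{ cuts }Q_j^\iota\}
\]
satisfy $\lambda(Y_j^\iota)\leq16W\Delta/D\leq\varepsilon$.

For each $\theta\in\Real^W$ there is an index $j$ with $\theta^\iota\in Q_j^\iota$ for most $\iota$. Put $\theta$ in $Q_j$ for the least such $j$. Let $Y_j$ consist of those $f$ which belong to $Y_j^\iota$ for most $\iota$.

Suppose that $\sgn f$ is not constant on $Q_j$. Since $Y_j=-Y_j$, we may replace $f$ by $-f$ if necessary and assume that $f(\theta_1)\leq0<f(\theta_2)$ for some $\theta_1,\theta_2\in Q_j$. Then $f(\theta_1^\iota)<\tau<f(\theta_2^\iota)$ once $\tau$ is small enough. So $f-\tau$ cuts $Q_j^\iota$ for most $\iota$, and $f\in Y_j$.

It remains to show that $Y_j$ is Borel and $\lambda(Y_j)\leq\varepsilon$. By (S), membership in $Y_j^\iota$ is a Boolean function of the signs of a fixed number of polynomials, of bounded degree, in the coefficients of $f$. There are finitely many such Boolean functions, so the same one occurs for most $\iota$. It therefore suffices to prove the following. If $q^\iota$ are polynomials of bounded degree on a Euclidean space with a finite Borel measure, then $s=\lim_\iota\sgn q^\iota$ is Borel, and the measure of $\{\sgn q^\iota\neq s\}$ tends to zero.

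After a lift by monomials we may assume that the $q^\iota$ are linear functionals on a finite-dimensional space $E$. We use induction on $\dim E$. If $q^\iota=0$ for most $\iota$, there is nothing to prove. Otherwise normalise the $q^\iota$ to have norm one, and let $q\neq0$ be their limit. For each $\kappa>0$ we have $\|q^\iota-q\|<\kappa$ for most $\iota$. For these $\iota$,
\[
\sgn q^\iota=\sgn q=s\quad\text{on}\quad\{v\in E \ | \ |q(v)|>\kappa\|v\|\}.
\]
As $\kappa\downarrow0$, these sets increase to $E\setminus\ker q$. On $\ker q$ the induction hypothesis applies. This proves the assertion, and so $\lambda(Y_j)=\lim_\iota\lambda(Y_j^\iota)\leq\varepsilon$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

\subsubsection{Proof of statement (i) of the theorem}

We refine the partition round by round, as is done for sign patterns in \cite{bmm,bhlm}. Put $K_1=(C_0WRS\Delta/\varepsilon)^{2W}$. We show by induction on $t$ that $\Real^W$ has a partition into at most $K_1^t$ non-empty parts with the following property. Each part $P$ has a measurable set $X$, with $\mu(X)\leq t\varepsilon/R$, such that for $x\notin X$ the signs recorded in the first $t$ rounds are the same for all $\theta\in P$.

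For $t=0$ take $P=\Real^W$ and $X=\emptyset$. Given a part $P$ with its set $X$ at stage $t<R$, choose $\theta_P\in P$. Let $f_{x,1},\dots,f_{x,S}$ be the polynomials used in round $t+1$ of the evaluation of $h_{\theta_P}(x)$. They depend measurably on $x$. For $x\notin X$, the same polynomials are used for every $\theta\in P$.

Let $\lambda$ be the law of $f_{x,s}$, where $x\sim\mu$ and $s$ is uniform on $\{1,\dots,S\}$. Apply Theorem~\ref{thm:cut} to $\lambda$ with $\varepsilon/(RS)$ in place of $\varepsilon$. Split $P$ into the non-empty sets $P\cap Q_j$, of which there are at most $K_1$, and attach to $P\cap Q_j$ the set
\[
X\cup\{x \ | \ f_{x,s}\in Y_j\text{ for some }s\}.
\]
Its measure is at most $\mu(X)+S\lambda(Y_j)\leq(t+1)\varepsilon/R$. Outside it, the signs of round $t+1$ are constant on $P\cap Q_j$. The case $t=R$ is the statement, because $K_1^R=e^{\Lambda(\varepsilon)}$.

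\subsubsection{Proof of statement (ii) of the theorem}

Given a partition as in (i), define $g_j:\X\to\{-1,0,1\}$ to be $0$ on $X_j$, and to be the common value of the $h_\theta$, $\theta\in P_j$, elsewhere. Put $B_{j,\ell}=\{g_j\neq-\ell\}$. For every $\theta\in P_j$ we have $B_{j,\ell}=X_j\cup\{h_\theta=\ell\}$. Hence
\begin{equation}\label{eq:container}
\theta\in P_j\text{ and }h_\theta\text{ stably fits }(x,\ell)\quad\Longrightarrow\quad x\in B_{j,\ell}^\circ.
\end{equation}

Take $\varepsilon=\delta$. Consider the event that, for some $(j,\ell)$ with $\mu(B_{j,\ell})\leq1-\delta$, the set $B_{j,\ell}^\circ$ contains at least $k$ of the points $x^i$. There are at most $2e^{\Lambda(\delta)}$ such pairs, and $\mu(B_{j,\ell}^\circ)\leq\alpha(\delta)$ for each of them. So the probability of the event is at most \eqref{eq:failure}.

If $\theta\in P_j$ and $\mu\{h_\theta\neq\ell\}\geq2\delta$, then $\mu(B_{j,\ell})\leq1-\delta$. Outside the event, \eqref{eq:container} shows that $h_\theta$ stably fits $(x^i,\ell)$ for fewer than $k$ indices. The final assertion holds because $\mu\{h_\theta\neq\ell\}\geq1/2$ for at least one label $\ell$.

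\subsubsection{Proof of statement (iii) of the theorem}

We prove a) in three parts. The first extracts from the network a random set which usually contains $\U(x^1)$ and carries little information about $x^1$. The second shows that this set omits almost any other point with constant probability. The third builds a cover from intersections of such sets.

\medskip
{\it Proof of statement (iii) a), part 1.} Apply (i) with $\varepsilon=1/M$ and write $\Lambda=\Lambda(1/M)$. Let $J$ be the least index $j$ which maximises the number of $i$ with $x^i\in B_{j,\ell^i}^\circ$. It is a measurable function of the labelled sample and is invariant under permutations of it. Put $Z=(J,\ell^1)$. By \eqref{eq:container}, the hypothesis and symmetry,
\begin{equation}\label{eq:contains}
\Pr(x^1\in B_Z^\circ)\geq1-\eta.
\end{equation}
Let $p_x$ be the law of $Z$ given $x^1=x$, and let $\pi$ be the law of $Z$. The pairs $(x^i,\ell^i)$ are independent, so $\sum_iI(x^i,\ell^i;J)$ is at most the entropy of $J$, which is at most $\Lambda$. Using symmetry and the independence of $x^1$ and $\ell^1$, we obtain
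\begin{equation}\label{eq:information}
\int\KL(p_x\|\pi)\,d\mu(x)=I(x^1;J,\ell^1)\leq I(x^1,\ell^1;J)\leq\Lambda/M.
\end{equation}

{\it Proof of statement (iii) a), part 2.} For $x,y\in\X$ define
\[
u(x,y)=\Pr(y\in X_J\mid x^1=x),\qquad v(x,y)=\E[\ell^1g_J(y)\mid x^1=x].
\]
Since $\mu(X_j)\leq1/M$, we have $\iint u\,d\mu\,d\mu\leq1/M$.

Fix $y$, and let $s=\int v(x,y)^2\,d\mu(x)$ and $\xi=\sum_i\ell^iv(x^i,y)$. By symmetry, $\E[g_J(y)\xi]=Ms$. The labels are independent fair signs, so $\E\xi^2=Ms$. As $|g_J|\leq1$, the Cauchy--Schwarz inequality gives $s\leq1/M$.

Say that $y$ is \emph{linked} to $x$ if $u(x,y)>1/4$ or $v(x,y)>1/4$. By Markov's inequality, the linked pairs have measure at most $4/M+16/M=20/M$. If $y$ is not linked to $x$, then
\begin{equation}\label{eq:omits}
p_x\{z \ | \ y\notin B_z\}=\Pr\big(\ell^1g_J(y)=-1\mid x^1=x\big)=\frac{1-u(x,y)-v(x,y)}{2}\geq\frac14.
\end{equation}

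{\it Proof of statement (iii) a), part 3.} Call $x$ \emph{typical} if
\[
p_x\{z \ | \ x\notin B_z^\circ\}\leq\frac18,\qquad
\KL(p_x\|\pi)\leq\frac{\Lambda}{\eta M},\qquad
\mu\{y\text{ linked to }x\}\leq\frac{20}{\eta M}.
\]
By \eqref{eq:contains}, \eqref{eq:information}, part 2 and Markov's inequality, the points which are not typical have measure at most $10\eta$.

Let $x$ be typical and put $t=16(1+\Lambda/(\eta M))$. Under $p_x$, the negative part of $\log(p_x/\pi)$ has expectation at most $1$. Its positive part therefore has expectation at most $\KL(p_x\|\pi)+1$, and $p_x\{p_x>e^t\pi\}\leq1/16$. Let $\tilde p_x$ be $p_x$ conditioned on the set
\[
\{z \ | \ x\in B_z^\circ\text{ and }p_x(z)\leq e^t\pi(z)\},
\]
whose complement has $p_x$-probability at most $3/16$. Then $\tilde p_x\leq2e^t\pi$. By \eqref{eq:omits}, each $y$ not linked to $x$ lies outside $B_z$ with $\tilde p_x$-probability at least $1/16$.

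Let $T=\lceil16\log M\rceil$, draw $z_1,\dots,z_T$ independently from $\tilde p_x$, and put $B=\bigcap_kB_{z_k}$. Then $x\in B^\circ$ and
\[
\E\,\mu(B)\leq\frac{20}{\eta M}+\Big(\frac{15}{16}\Big)^T\leq\frac{21}{\eta M}.
\]
So $\mu(B)\leq42/(\eta M)$ with probability at least $1/2$. Now draw the $z_k$ from $\pi$ instead. Since $\tilde p_x\leq2e^t\pi$, the event
\[
x\in B^\circ\quad\text{and}\quad\mu(B)\leq42/(\eta M)
\]
has probability at least $\beta=\frac12(2e^t)^{-T}$. The law of $B$ no longer depends on $x$.

Take $\lceil1/(\eta\beta)\rceil$ independent copies of $B$, and discard those of measure greater than $42/(\eta M)$. A typical point lies in none of the remaining sets $B^\circ$ with probability at most $e^{-1/\eta}\leq\eta$. Hence, for some outcome, the uncovered points have measure at most $11\eta$. Therefore
\[
H\Big(\U,\frac{42}{\eta M},11\eta\Big)\leq\log\frac4\eta+T(t+1)\leq\frac C\eta\Big(1+\frac\Lambda M\Big)\log M,
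\]
which is \eqref{eq:lower}.

\medskip
{\it Proof of statement (iii) b).} Let $B_1,\dots,B_N$, $N=e^H$, satisfy \eqref{eq:entropy} for the threat model $\U^2$, and put $B_0=\emptyset$. Below, $B^\circ$ still refers to $\U$. Let $W=M\lceil\log_2(N+1)\rceil\leq2M(H+1)$. In its single round, the architecture reads the signs of the $W$ parameters and decodes them as indices $j_1,\dots,j_M\in\{0,\dots,N\}$. It outputs $1$ on $\bigcup_iB_{j_i}^\circ$ and $-1$ elsewhere.

Let $j(x)$ be the least $j\geq1$ with $\U^2(x)\subset B_j$, and let $j(x)=0$ if there is none. Call the index $k$ \emph{bad} if $j(x^k)=0$, or if $x^k\in B_{j(x^i)}$ for some $i\neq k$. By independence, each index is bad with probability at most $\eta+M\rho$.

Given any labelling, set $j_i=j(x^i)$ if $\ell^i=1$, and $j_i=0$ otherwise. Suppose that $k$ is not bad. If $\ell^k=1$, then $\U(x^k)\subset B_{j_k}^\circ$, and the point is stably fitted. Let $\ell^k=-1$, and suppose that some $z\in\U(x^k)$ lies in $B_{j_i}^\circ$. Then $i\neq k$ and $j_i=j(x^i)$. By symmetry $x^k\in\U(z)\subset B_{j(x^i)}$, which is a contradiction. So this point is stably fitted as well.

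\subsubsection{Proof of statement (iv) of the theorem}

Let $\mu$ be uniform on $\X=\mathbb F_p^3$. Let $\Gamma=\{(t,t^2,t^3) \ | \ t\in\mathbb F_p\}$ and $\U(x)=x+\Gamma$. By Weil's bound \cite{weil}, the average of a non-trivial additive character of $\X$ over $\Gamma$ has modulus at most $2/\sqrt p$.

Suppose that $A=\X\setminus B$ has $\mu(A)\geq\delta$. The function $F(x)=|\U(x)\cap A|/p$ has mean $\mu(A)$. By Parseval's identity, its variance is at most $4\mu(A)/p$. It vanishes on $B^\circ$, so Chebyshev's inequality gives $\mu(B^\circ)\leq4/(p\delta)$.

Consider the classifiers which equal $1$ exactly on a union of at most $M$ translates of $\Gamma$. The numbers $t-t'\neq0$ and $t^2-t'^2$ determine $t$ and $t'$, so two distinct translates share at most one point. The translates and the empty set therefore have at most $(V+1)^2$ traces on any $V$ points. If the class shatters $V$ points, then $2^V\leq(V+1)^{2M}$, and so $V\leq CM\log M$.

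Finally, $|\Gamma-\Gamma|\leq p^2$. So the sets $\U(x^1),\dots,\U(x^M)$ are pairwise disjoint with probability at least $1-M^2/p$. In that case, for every labelling, the union of the sets $\U(x^i)$ with $\ell^i=1$ defines a classifier in the class which stably fits the whole sample. \qed

\end{document}
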